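# Exact Approximation Thresholds for Minimax Regret in Uncertain MDPs with Small Sets of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who knows that the environment is one of $n$ Markov decision processes (MDPs) may be able to prepare only $k<n$ policies. Lutz et al. (2026) proved that minimizing the worst-case regret of such a policy set is NP-hard. We determine how well the problem can be approximated, assuming P ≠ NP. For rewards in $[0,1]$, every fixed discount factor $\gamma$, and every fixed $n>k$, the threshold for additive approximation in polynomial time is exactly $\gamma/(1-\gamma)$. An algorithm that optimizes only the first reward therefore has the best possible guarantee. If zero regret is attainable, the threshold drops to
$$\frac1{1-\gamma}-\frac1{1-\gamma/m},\qquad m=n-k+1.$$
We also find this second threshold when the algorithm may use more policies than the optimum. In particular, even if one policy is optimal in all $n$ MDPs, it is NP-hard to find $n-1$ policies that avoid nearly maximal regret when $\gamma$ is close to 1. Every lower bound is matched by a deterministic polynomial-time algorithm.

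## 1 Introduction

Planning problems often come with several plausible models of the environment. An uncertain MDP (UMDP) lists these models as MDPs over the same states and actions. If the true model is revealed before execution, each model could be given its own optimal policy. When policies are expensive to validate or teach, however, several models must share one.

Lutz et al. (2026) formalize this as *$k$-adaptable policy synthesis*: choose $k$ deterministic memoryless policies so that every MDP has small regret under one of them. They give an exact branch-and-bound algorithm and prove that the problem is NP-hard, even for $k=1$. Their reduction uses one MDP per clause of a formula and separates zero regret from positive regret. This leaves three natural ways around the hardness. The UMDP may contain few MDPs, some excess regret may be acceptable, or a few extra policies may be affordable. We determine what these relaxations can achieve.

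**Example 1 (Two Layouts).** A team needs one map of instructions for two possible layouts. Each safe step earns reward 1, and an unsafe step ends the mission. The planner has a safe plan for each layout. The plans agree at the start but may conflict everywhere else. If each conflict is settled by a fair coin, the mission survives step $t$ with probability at least $2^{-t}$. Its expected value is then at least $1/(1-\gamma/2)$, compared with $1/(1-\gamma)$ for a dedicated plan.

We show that no efficient planner can guarantee more than the coin does, even when some map is perfect for both layouts. At $\gamma=0.999$, the discount factor in the benchmarks of Lutz et al., values range from 0 to 1000. It is NP-hard to tell whether the minimax regret of two MDPs is 0 or at least 998.

Our contributions are: (i) the exact threshold on instances where zero regret is attainable, for every fixed discount factor, number of MDPs, and policy budget; (ii) the exact additive threshold on general instances, which is strictly larger and is reached with only $k+1$ MDPs; and (iii) extensions to a common initial state, to two actions, and to unboundedly many MDPs.

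## 2 Related Work

**Exact Optimization over Sets of MDPs.** NP-hardness is known for minimax regret under uncertain rewards (Xu and Mannor 2009), for weighted values (Buchholz and Scheftelowitsch 2019; Steimle, Kaufman, and Denton 2021), and for memoryless almost-sure reachability (van der Vegt, Jansen, and Junges 2023). Hardness with two models is also known: Raskin and Sankur (2014) prove it for quantitative reachability with history-dependent policies and precision given in binary. Bovy et al. (2026) show $\exists\mathbb R$-completeness for randomized time-dependent policies. These results concern exact or high-precision solutions.

**Hardness of Approximation.** Lusena, Goldsmith, and Mundhenk (2001) give inapproximability results for partially observable MDPs. Brown (2022) obtains hardness of approximation for the average reward over a set of MDPs that grows with the input. Gan and Mandal (2026) obtain a constant gap at every fixed discount factor for a constrained model.

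The closest quantitative result we know is by Kitamura et al. (2026). For the maximin objective with finitely many transition kernels, they show that additive error below $\gamma^3/(2(1-\gamma))$ is NP-hard. Our construction doubles this gap and needs only two kernels (Remark 1). We know of no earlier matching upper and lower bounds for either objective.

**Small Sets of Solutions.** Buchheim and Kurtz (2018) study the complexity of preparing $k$ solutions in combinatorial optimization with discrete scenarios. Engelen et al. (2026) prove that synthesizing a minimax-regret portfolio of randomized policies is $\exists\forall\mathbb R$-complete under polytopic uncertainty. Their uncertainty sets are infinite, and their results are incomparable with ours.

**Techniques.** Our reduction encodes labels by the long code (Bellare, Goldreich, and Sudan 1998). It uses the code much as Feige (1998) uses partition systems for covering, and as Khot et al. (2008) do for allocating items among agents. The new step is to place this test in a recurrent MDP, so that it is repeated at every step with the same error bound. Our algorithms use three standard tools: occupancy linear programs (Puterman 1994), rounding of vertex solutions (Lenstra, Shmoys, and Tardos 1990), and conditional expectations (Alon and Spencer 2016).

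## 3 Preliminaries

**Uncertain MDPs.** A UMDP is a set $\mathcal M=\{M_1,\dots,M_n\}$ of MDPs $M_i=(S,A,T_i,R_i,\gamma,\mu_i)$. Here $T_i(\cdot\mid s,a)$ is the transition distribution, $R_i(s,a,s')$ is the reward, and $\mu_i$ is the initial distribution. All data are explicit rationals. We normalize rewards to $[0,1]$ and write $[q]=\{1,\dots,q\}$.

**Policies and Regret.** Unless stated otherwise, a policy is a map $\pi:S\to A$. Its expected discounted return in $M$ is $V(M,\pi)$, and the optimal return is $V^\star(M)$. We write
$$\mathrm{reg}(M,\pi)=V^\star(M)-V(M,\pi),\qquad \mathrm{reg}(\mathcal M,\Pi)=\max_{M\in\mathcal M}\min_{\pi\in\Pi}\mathrm{reg}(M,\pi).$$
Let $\mathrm{OPT}_k$ be the minimum of $\mathrm{reg}(\mathcal M,\Pi)$ over sets of at most $k$ policies. All regrets lie in $[0,1/(1-\gamma)]$.

**Optimal Actions.** Let $v_i^\star$ and $Q_i^\star$ be the optimal state and action values of $M_i$, and let $A_i(s)=\{a:Q_i^\star(s,a)=v_i^\star(s)\}$. These sets, and the value of any given policy, can be computed in polynomial time (Puterman 1994).

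**Lemma 1 (Regret and optimal actions).** *A policy $\pi$ has zero regret in $M_i$ if and only if $\pi(s)\in A_i(s)$ at every state it can reach in $M_i$. If $\tau$ is a stopping time before which $\pi$ plays only optimal actions, then*
$$\mathrm{reg}(M_i,\pi)\le\frac1{1-\gamma}-\sum_{t\ge0}\gamma^t\Pr(\tau>t).$$

*Proof.* Telescoping gives $\mathrm{reg}(M_i,\pi)=\mathbb E\sum_t\gamma^t\big(v_i^\star(s_t)-Q_i^\star(s_t,a_t)\big)$. Each term is nonnegative and vanishes exactly when $a_t$ is optimal, which proves the first claim. Given the history up to $\tau$, the terms from $\tau$ onward have expected sum $\gamma^\tau$ times the regret of $\pi$ from $s_\tau$. This is at most $\gamma^\tau/(1-\gamma)=\sum_{t\ge\tau}\gamma^t$. Taking expectations proves the second claim. ∎

## 4 Approximate $k$-Adaptable Policy Synthesis

> **Problem 1 (Approximate Synthesis).** Given a UMDP $\mathcal M$, find a set $\Pi$ of at most $k$ policies with $\mathrm{reg}(\mathcal M,\Pi)\le\mathrm{OPT}_k+\Delta$.

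We call $\Delta^\star$ the *threshold* of a class of instances if, for every fixed $\varepsilon>0$, error $\Delta^\star+\varepsilon$ is achievable in polynomial time and error $\Delta^\star-\varepsilon$ is NP-hard. The problem is trivial for $n\le k$, so we assume $n>k$. Define
$$\theta(\gamma,m)=\frac1{1-\gamma}-\frac1{1-\gamma/m}=\frac{\gamma}{1-\gamma}\cdot\frac{m-1}{m-\gamma}.$$

**Complexity.** Our first theorem concerns the zero-regret instances that appear in the reduction of Lutz et al. It allows the algorithm $k$ policies when $\ell\le k$ would suffice.

**Theorem 1 (Zero-regret threshold).** *Fix rationals $\gamma\in(0,1)$ and $\varepsilon>0$, and integers $1\le\ell\le k<n$. Let*
$$m=\left\lceil\frac{n-\ell+1}{k-\ell+1}\right\rceil .$$
*The following hold for UMDPs with $n$ MDPs.*

*(a) If $\mathrm{OPT}_\ell=0$, a deterministic polynomial-time algorithm finds at most $k$ policies with regret at most $\theta(\gamma,m)+\varepsilon$.*

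*(b) It is NP-hard to distinguish $\mathrm{OPT}_\ell=0$ from $\mathrm{OPT}_k\ge\theta(\gamma,m)-\varepsilon$, even if the MDPs differ only in their transitions.*

*Proof sketch.* For (b), a hidden coloring divides the states among the MDPs. A policy that knows a solution of a Label Cover instance can steer every MDP to states of its own color. If the instance has no good solution, steering is no better than sampling a random state. An MDP that is given a fraction $p$ of the states then earns at most about $1/(1-\gamma p)$. Part (a) achieves this value with $p=1/m$. Full proofs are in Appendices A and B. ∎

The case $\ell=k=1$ of part (b) implies the hardness theorem of Lutz et al. with only two MDPs. Part (b) also rules out every multiplicative approximation, even with $n-1$ policies competing against one.

The promise of *exactly* zero regret matters. Allowing an arbitrarily small positive regret raises the threshold.

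**Theorem 2 (General threshold).** *Fix rationals $\gamma\in(0,1)$ and $\varepsilon>0$, and integers $1\le k<n$. The following hold for UMDPs with $n$ MDPs.*

*(a) A deterministic polynomial-time algorithm finds at most $k$ policies with regret at most $\mathrm{OPT}_k+\gamma/(1-\gamma)+\varepsilon$.*

*(b) It is NP-hard to distinguish $\mathrm{OPT}_k\le\varepsilon$ from $\mathrm{OPT}_k\ge\gamma/(1-\gamma)-\varepsilon$, even if the MDPs share their reward function.*

*Proof sketch.* For (a), optimize the first reward and ignore the rest. For (b), let each of two MDPs start in the region where the other spends its remaining time. Every state given to one MDP then costs the other its first step. With successful steering, very few states need to be given away. Without it, one of the two MDPs earns at most about 1. Full proofs are in Appendices A and C. ∎

Three corollaries, proved in Appendix D, show how the assumptions affect these results.

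**Corollary 1 (Common initial state).** *If all MDPs start in the same single state, Theorems 1 and 2 hold with the thresholds $\gamma\,\theta(\gamma,m)$ and $\gamma^2/(1-\gamma)$, respectively.*

**Corollary 2 (Two actions).** *For every $n\ge2$ and rational $\varepsilon\in(0,1)$, there is $\gamma_0<1$ with the following property. For every fixed rational $\gamma\in[\gamma_0,1)$, it is NP-hard to distinguish $\mathrm{OPT}_1=0$ from $\mathrm{OPT}_{n-1}\ge(1-\varepsilon)/(1-\gamma)$. This holds for $n$ MDPs with two actions, common rewards, and a common initial state.*

**Corollary 3 (Many MDPs).** *Let $k=1$ and let $n$ be part of the input. The threshold is $\gamma/(1-\gamma)$ on instances with $\mathrm{OPT}_1=0$, and $1/(1-\gamma)$ on all instances.*

| Instances | $n$ fixed | $n$ fixed, common initial state | $n$ unbounded, $k=1$ |
|---|---|---|---|
| $\mathrm{OPT}_k=0$ | $\theta(\gamma,n-k+1)$ | $\gamma\,\theta(\gamma,n-k+1)$ | $\gamma/(1-\gamma)$ |
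| All | $\gamma/(1-\gamma)$ | $\gamma^2/(1-\gamma)$ | $1/(1-\gamma)$ |

*Table 1: Exact thresholds for Problem 1.*

**Remark 1 (Randomization and maximin value).** The lower bounds in Theorems 1 and 2 and Corollary 1 are proved against *randomized* memoryless policies. All MDPs in those reductions have the same optimal value, so the gaps also apply to the maximin objective. Their common reward is $\mathbf 1\{s'\ne\bot\}$ for a sink $\bot$. If rewards may not depend on the successor state, one can use $\mathbf 1\{s\ne\bot\}$, which turns each value $V$ into $1+\gamma V$. Corollary 1 then gives a gap arbitrarily close to $\gamma^3/(1-\gamma)$, with two kernels, one reward function, and one initial state.

## 5 Algorithm for Zero-Regret Instances

This section describes SharePolicy, the procedure behind Theorem 1(a). Its input is a group $M_1,\dots,M_m$ that has a common optimal policy. As in Example 1, it gives each state to a random MDP.

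Two difficulties arise. First, a deterministic policy cannot average over coin flips at a heavily visited state. Second, an initial state of one MDP may be visited later by another, and the action chosen for the second must not harm the first. A linear system and a pruning rule address these difficulties.

### 5.1 Flow-Based Formulation

Choose an integer $H\ge1$ with $\gamma^{H+1}/(1-\gamma)\le\varepsilon/3$, and set
$$C=(4mH)^H,\qquad L=\left\lceil\frac{6m^2C}{\varepsilon(1-\gamma)}\right\rceil,\qquad \eta=\frac{\varepsilon^2(1-\gamma)^2}{9m(H+1)C\,2^L}.$$
These constants do not depend on the input.

For variables $y_i(s,a)\ge0$, write
$$\rho_i(s)=\sum_a y_i(s,a),\qquad \hat y_i(s,a)=\begin{cases}\sum_{j=1}^m y_j(s,a)&\text{if }\mu_i(s)>0,\\ y_i(s,a)&\text{otherwise.}\end{cases}$$
Thus, at its initial states, $M_i$ must be prepared for the actions of every other MDP. Given $F\subseteq S$ and $f:F\to A$, the system $\mathrm{LP}(F,f)$ requires, for all $i$,
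$$\hat y_i(s,a)=0\qquad\text{if }a\notin A_i(s),\tag{1}$$
$$\rho_i(z)=\mu_i(z)+\frac1{2m}\sum_{s,a}\hat y_i(s,a)\,T_i(z\mid s,a)\qquad\text{for all }z\in S,\tag{2}$$
$$y_i(s,a)=0\ \text{ if }s\in F\text{ and }a\ne f(s),\qquad \rho_i(s)\le\eta\ \text{ if }s\notin F.\tag{3}$$

### 5.2 Rounding

Let $\bar\mu(s)=\max_i\mu_i(s)$. Let $\sigma_i(a\mid s)=y_i(s,a)/\rho_i(s)$, read as 0 when $\rho_i(s)=0$.

> **Algorithm 1: SharePolicy**
>
> 1. Enumerate all $F$ with $|F|\le 2m/\eta$ and all $f:F\to A$. Take a solution of any feasible $\mathrm{LP}(F,f)$. If there is none, return an arbitrary policy.
> 2. Choose $K\in\{2,4,\dots,2^L\}$ minimizing $\Lambda(K)=\sum_{i,s}K\rho_i(s)\,\mathbf 1\{K\rho_i(s)<\bar\mu(s)\}$.
> 3. Let $J(s)=\{j:\rho_j(s)>0\text{ and }K\rho_j(s)\ge\bar\mu(s)\}$. Call $s$ *free* if $s\notin F$ and $J(s)\ne\emptyset$.
> 4. Independently at each free state, draw an *owner* $o(s)$ uniformly from $J(s)$, and draw $\pi(s)$ from $\sigma_{o(s)}(\cdot\mid s)$. On $F$, set $\pi=f$. Elsewhere, use a fixed action.
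> 5. Fix the draws by the method of conditional expectations (Appendix B), and return $\pi$.

Step 3 stops an MDP from owning a state where its flow is tiny compared with the initial mass. Step 2 picks a scale at which this pruning costs little.

### 5.3 Correctness

**Proposition 1 (Correctness of SharePolicy).** *For fixed $m,\gamma,\varepsilon$, SharePolicy runs in deterministic polynomial time. If some policy has zero regret in all of $M_1,\dots,M_m$, its output has regret at most $\theta(\gamma,m)+\varepsilon$ in each.*

*Proof outline.* The common optimal policy makes one of the linear systems feasible. A trajectory in $M_i$ uses only optimal actions until it meets a state that is pruned or has another owner. It avoids this through step $t$ with probability at least about $m^{-t}$. Each free state is rarely visited, so these probabilities concentrate over the draws. Appendix B gives the details. ∎

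## 6 Conclusion and Outlook

We have replaced the NP-hardness of $k$-adaptable policy synthesis by exact approximation thresholds. In general, an efficient algorithm can guarantee no more than optimizing the first reward does. When zero regret is attainable, it can guarantee the value of dividing the states evenly among the MDPs that share a policy, and no more. These are worst-case statements, and they are consistent with the good performance of exact search on the benchmarks of Lutz et al. Our algorithms serve to locate the thresholds, and their exponents are far too large for practical use.

Some questions remain open. Theorem 1 quantifies the benefit of extra policies when zero regret is attainable, but we do not know the corresponding threshold on general instances. The exact thresholds for two actions at a given discount factor are also open.

## A Proof of Theorems 1(b) and 2(b)

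A *Label Cover* instance consists of a bipartite multigraph $(U,W,E)$ without isolated vertices, label sets $\Sigma$ and $\Gamma$, and maps $\phi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling $\lambda$ assigns labels in $\Sigma$ to $U$ and labels in $\Gamma$ to $W$. It satisfies $e=(u,w)$ if $\phi_e(\lambda(u))=\lambda(w)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We use the following result.

**Label Cover Theorem** (Arora and Safra 1998; Arora et al. 1998; Raz 1998). *For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$.*

### A.1 Steering

Fix integers $q\ge2$ and $d\ge1$. Let $\alpha$ and $\beta$ be the distributions of the endpoints in $U$ and in $W$ of a uniformly random edge. Define
$$P=W\times[q]^\Gamma\times U^d,\qquad \nu=\beta\otimes\mathrm{uniform}\otimes\alpha^d .$$

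For a color $c\in[q]$, a vertex $u\in U$, and a label $a\in\Sigma$, the distribution $D_c(u,a)$ on $P$ is sampled as follows.

1. Draw an edge $e=(u,w)$ uniformly among the edges at $u$.
2. Draw $x\in[q]^\Gamma$ uniformly subject to $x(\phi_e(a))=c$.
3. Draw $\mathbf u'\sim\alpha^d$ and output $(w,x,\mathbf u')$.

For $\mathbf u\in U^d$ and $\mathbf a\in\Sigma^d$, let $D_c(\mathbf u,\mathbf a)=\frac1d\sum_{r=1}^d D_c(u_r,a_r)$.

**Lemma 2 (Completeness of steering).** *Suppose $\lambda$ satisfies every edge, and let $\chi(w,x,\mathbf u)=x(\lambda(w))$. Then $\chi$ is uniform on $[q]$ under $\nu$. Moreover, $\chi=c$ on the support of $D_c(\mathbf u,\lambda(\mathbf u))$ for all $c$ and $\mathbf u$, where $\lambda$ is applied coordinatewise.*

*Proof.* Under $\nu$, the string $x$ is uniform and independent of $w$. Under $D_c(u,\lambda(u))$, we have $x(\lambda(w))=x(\phi_e(\lambda(u)))=c$. ∎

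**Lemma 3 (Soundness of steering).** *Suppose the value is at most $\delta$, and let $\zeta=\sqrt{q\delta}+1/\sqrt d$. For $g:P\to[0,1]$ and $c\in[q]$, let $\Psi(\mathbf u)=\max_{\mathbf a}\mathbb E_{D_c(\mathbf u,\mathbf a)}\,g$. Then*
$$\mathbb E_{\mathbf u\sim\alpha^d}\big(\Psi(\mathbf u)-\mathbb E_\nu\, g\big)_+\le\zeta .$$

*Proof.* Let $g_w(x)=\mathbb E_{\mathbf u'\sim\alpha^d}\,g(w,x,\mathbf u')$. For $b\in\Gamma$ and uniform $x$, let
$$I_w(b)=\mathbb E[g_w(x)\mid x(b)=c]-\mathbb E\,g_w(x)=\mathbb E\big[g_w(x)\,(q\mathbf 1\{x(b)=c\}-1)\big].$$
The functions $q\mathbf 1\{x(b)=c\}-1$, for $b\in\Gamma$, are orthogonal and have squared norm $q-1$. Bessel's inequality gives $\sum_b I_w(b)^2\le q$.

Let $\psi(u)=\max_a\mathbb E_{D_c(u,a)}\,g$, attained at $a(u)$. Label each $u$ by $a(u)$. Label each $w$ at random, choosing $b$ with probability at least $I_w(b)^2/q$. The expected fraction of satisfied edges is at most $\delta$, so
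$$\mathbb E_{e=(u,w)}\,I_w\big(\phi_e(a(u))\big)^2\le q\delta .$$
By Cauchy–Schwarz,
$$\mathbb E_\alpha\,\psi=\mathbb E_\nu\, g+\mathbb E_{e=(u,w)}\,I_w\big(\phi_e(a(u))\big)\le\mathbb E_\nu\, g+\sqrt{q\delta}.$$
Finally, $\Psi(\mathbf u)=\frac1d\sum_r\psi(u_r)$ is an average of $d$ independent variables in $[0,1]$. Hence $\mathbb E|\Psi-\mathbb E_\alpha\psi|\le1/\sqrt d$, and the claim follows. ∎

### A.2 The MDPs

Given $q$, choose $d$ and $\delta$ so that $\zeta\le\varepsilon(1-\gamma)^2$. All MDPs use
$$S=(\{0,1\}\times P)\cup\{\bot\},\qquad A=\{0,\dots,q\}\times\Sigma^d,\qquad R(s,a,s')=\mathbf 1\{s'\ne\bot\}.$$
The states form two copies of $P$ and an absorbing sink $\bot$. The first component of an action is its *tag*.

For $h\in\{0,1\}$, $b\in\{0,\dots,q\}$, and $c\in[q]$, define the MDP $M(h,b,c)$ as follows.

- It starts in copy $h$, with distribution $\nu$.
- It requires tag $b$ in copy $h$ and tag $c$ in copy $1-h$. Any other tag leads to $\bot$.
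- At a point $(w,x,\mathbf u)$ of either copy, an action with the required tag and labels $\mathbf a$ leads to copy $1-h$, at a point drawn from $D_c(\mathbf u,\mathbf a)$.

Since $q,d,\Sigma,\Gamma$ are constants, the construction takes polynomial time. Always playing the required tag shows that $V^\star=1/(1-\gamma)$.

A *slot* is a pair consisting of a copy and a tag. The slots of $M(h,b,c)$ are $(h,b)$ and $(1-h,c)$. For a possibly randomized memoryless policy $\pi$, let $\mathrm{fr}_\pi(h,b)$ be the probability that $\pi$ plays tag $b$ at a $\nu$-random point of copy $h$. Define the *score*
$$\mathrm{sc}_\pi\big(M(h,b,c)\big)=\frac{\mathrm{fr}_\pi(h,b)}{1-\gamma\,\mathrm{fr}_\pi(1-h,c)} .$$

**Lemma 4 (Value bound).** *If the Label Cover value is at most $\delta$, then $V(M,\pi)\le\mathrm{sc}_\pi(M)+\varepsilon$ for every $M=M(h,b,c)$ and every randomized memoryless $\pi$.*

*Proof.* Let $v$ be the state-value function of $\pi$ in $M$, and let $\bar v_j$ be its $\nu$-average on copy $j$. Put $z=1+\gamma\bar v_{1-h}$. Apply Lemma 3 to $g=(1-\gamma)\,v(1-h,\cdot)$.

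Consider a state $s$ with tuple $\mathbf u$, where $\pi$ plays the required tag with probability $\kappa(s)$. Then
$$v(s)\le\kappa(s)\Big(1+\frac{\gamma\,\Psi(\mathbf u)}{1-\gamma}\Big)\le\kappa(s)\,z+\frac{(\Psi(\mathbf u)-\mathbb E_\nu\, g)_+}{1-\gamma}.$$
Averaging over each copy gives
$$\bar v_{1-h}\le\mathrm{fr}_\pi(1-h,c)\,z+\frac{\zeta}{1-\gamma},\qquad \bar v_h\le\mathrm{fr}_\pi(h,b)\,z+\frac\zeta{1-\gamma}.$$
The first inequality implies
$$z\le\frac1{1-\gamma\,\mathrm{fr}_\pi(1-h,c)}+\frac{\gamma\zeta}{(1-\gamma)^2}.$$
Substituting into the second gives $V(M,\pi)=\bar v_h\le\mathrm{sc}_\pi(M)+\zeta/(1-\gamma)^2\le\mathrm{sc}_\pi(M)+\varepsilon$. ∎

**Lemma 5 (Conflict).** *No policy has score greater than 1 in two MDPs that have no slot in common.*

*Proof.* A score above 1 means $\mathrm{fr}_\pi(h,b)+\gamma\,\mathrm{fr}_\pi(1-h,c)>1$. The two slots of that MDP therefore have total frequency above 1. The frequencies of all slots sum to 2. ∎

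### A.3 The Reductions

*Proof of Theorem 1(b).* Take $q=n$ and $M_i=M(0,\min(i,\ell),i)$ for $i\in[n]$. These MDPs share their rewards and initial distribution. Call $\min(i,\ell)$ the *class* of $M_i$. There are $\ell-1$ singleton classes and one class of size $n-\ell+1$.

Suppose $\lambda$ satisfies every edge. For $b\in[\ell]$, let $\pi_b$ play the labels $\lambda(\mathbf u)$ everywhere, tag $b$ in copy 0, and the tag given by $\chi$ in copy 1. In an MDP $M_i$ of class $b$, the first tag is correct. By Lemma 2, every later state has color $i$, so every later tag is correct too. Hence $\mathrm{OPT}_\ell=0$.

Now suppose the value is at most $\delta$ and some $k$ policies have regret below $\theta(\gamma,m)-\varepsilon$. By Lemma 4, each $M_i$ can be assigned to one of these policies $\pi$ with
$$\mathrm{sc}_\pi(M_i)>\frac1{1-\gamma/m}>1 .$$
This forces $\mathrm{fr}_\pi(1,i)>1/m$, so each policy is assigned at most $m-1$ MDPs. Note that $m\ge2$ because $k<n$. MDPs of different classes have no common slot, so by Lemma 5 they are assigned to different policies. Therefore
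$$k\ge\ell-1+\frac{n-\ell+1}{m-1}.$$
Rearranging gives $m-1\ge(n-\ell+1)/(k-\ell+1)$, which contradicts the definition of $m$. ∎

*Proof of Theorem 2(b).* Take $q\ge\max\{n,\ n/(\varepsilon(1-\gamma))\}$ and the $n$ MDPs
$$M(0,0,1),\qquad M(1,0,1),\qquad M(0,j,j)\ \ (2\le j\le k),\qquad M(0,0,j)\ \ (k<j<n).$$

Suppose $\lambda$ satisfies every edge. In both copies, let $\pi_1$ play the labels $\lambda(\mathbf u)$, with tag $\chi$ if $\chi\le n$ and tag 0 otherwise. Consider any $M(h,0,c)$ with $c\le n$. By Lemma 2, the first tag is correct with probability $1-n/q$, and in that case all later tags are correct. The regret is thus $n/(q(1-\gamma))\le\varepsilon$. For $2\le j\le k$, a policy that always plays tag $j$ is optimal in $M(0,j,j)$. Hence $\mathrm{OPT}_k\le\varepsilon$.

Now suppose the value is at most $\delta$. The first $k+1$ MDPs in the list have pairwise disjoint sets of slots. By Lemma 5, for any $k$ policies, one of these MDPs has score at most 1 under all of them. By Lemma 4, its regret under each policy is at least
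$$\frac1{1-\gamma}-1-\varepsilon=\frac\gamma{1-\gamma}-\varepsilon .\qquad∎$$

## B Proof of Proposition 1 and Theorem 1(a)

We first show that Step 1 succeeds. We then bound the mean and variance of the survival probabilities under Step 4, and finally remove the randomness.

**Lemma 6 (Feasibility).** *If $\pi^\star$ has zero regret in $M_1,\dots,M_m$, then some $\mathrm{LP}(F,f)$ with $|F|\le2m/\eta$ is feasible.*

*Proof.* Set $y_i(s,a)=\rho_i(s)\mathbf 1\{a=\pi^\star(s)\}$. Equation (2) becomes $\rho=\mu+B\rho$ for a nonnegative matrix $B$ indexed by $[m]\times S$. Each entry $\rho_j(s)$ contributes to at most $m$ of the vectors $\hat y_i$, so $B$ has $\ell_1$ operator norm at most $1/2$. Thus $\rho=\sum_{t\ge0}B^t\mu$ is a nonnegative solution of total mass at most $2m$.

The matrix $B$ moves mass into component $i$ only along $T_i(\cdot\mid s,\pi^\star(s))$. It does so only from states $s$ that carry mass in component $i$ or have $\mu_i(s)>0$. By induction on $t$, the vector $\rho_i$ is supported on states that $\pi^\star$ reaches in $M_i$. Therefore $\hat y_i(s,a)>0$ implies that $s$ is such a state and $a=\pi^\star(s)$. Lemma 1 now gives (1).

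Finally, $F=\{s:\max_i\rho_i(s)>\eta\}$ has at most $2m/\eta$ elements, and (3) holds with $f=\pi^\star|_F$. ∎

From here on, $y$ is any feasible solution found in Step 1. By (2), $\rho_i\ge\mu_i$. If $\bar\mu(s)>0$, an index maximizing $\mu_i(s)$ therefore lies in $J(s)$. Whenever $J(s)\ne\emptyset$, the action $\pi(s)$ has distribution $|J(s)|^{-1}\sum_{j\in J(s)}\sigma_j(\cdot\mid s)$. For $s\in F$, this follows from (3).

Let $\xi$ denote all the draws of Step 4. Fix $i$ and generate a trajectory of the resulting policy in $M_i$. At each time $t\ge1$ at which $s_t$ has not occurred before, perform a test. The test *fails* if $i\notin J(s_t)$, or if $s_t$ is free and $o(s_t)\ne i$. Let $\tau\in\{1,2,\dots,\infty\}$ be the time of the first failure.

Every action played before $\tau$ is optimal in $M_i$. Indeed:

- At time 0, we have $\mu_i(s_0)>0$, and $y_j(s_0,a_0)>0$ for some $j$. Hence $\hat y_i(s_0,a_0)>0$, and (1) applies.
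- At a state that passes its test, $y_i(s_t,a_t)>0$, and (1) applies again.
- At a repeated state, the earlier action is repeated.

By Lemma 1, every outcome $\xi$ therefore satisfies
$$\mathrm{reg}(M_i,\pi)\le\frac1{1-\gamma}-G_i(\xi),\qquad\text{where }G_i(\xi)=\sum_{t=0}^H\gamma^t\Pr(\tau>t\mid\xi).\tag{4}$$

A *run* is the trajectory up to time $\min(\tau,H)$, together with the draws at the states it visits. Let $p_t(z)$ be the probability that $s_u=z$ for some $u\le\min(\tau,t)$. Unless we condition on $\xi$, probabilities are over both the draws and the transitions.

**Lemma 7 (Visits).** *For every state $z$, we have $p_H(z)\le CK\rho_i(z)$.*

*Proof.* We show by induction that $p_t\le C_tK\rho_i$ for $t\le H$, where $C_t=(4mH)^t$. The base case is $p_0=\mu_i\le\rho_i$.

Let $u\le t<H$. The event $\{\tau>u,\ s_u=s,\ a_u=a\}$ implies one of two events.

The first is that $s_0=s$ and $\pi(s)=a$. This is impossible if $\mu_i(s)=0$. Otherwise, $\mu_i(s)\le K\rho_j(s)$ for all $j\in J(s)$, so its probability is
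$$\frac{\mu_i(s)}{|J(s)|}\sum_{j\in J(s)}\frac{y_j(s,a)}{\rho_j(s)}\le K\hat y_i(s,a).$$

The second is that the run first arrives at $s$ at a time in $\{1,\dots,t\}$, passes the test, and has $\pi(s)=a$. The first arrival at $s$ is independent of the draw at $s$. This event therefore has probability at most
$$p_t(s)\,\sigma_i(a\mid s)\le C_tK\,y_i(s,a).$$

The two bounds sum to at most $2C_tK\hat y_i(s,a)$. Summing over the at most $H$ values of $u$ and using (2),
$$\begin{aligned}p_{t+1}(z)&\le\mu_i(z)+2HC_tK\sum_{s,a}\hat y_i(s,a)\,T_i(z\mid s,a)\\&=\mu_i(z)+C_{t+1}K\big(\rho_i(z)-\mu_i(z)\big)\le C_{t+1}K\rho_i(z).\qquad∎\end{aligned}$$

**Lemma 8 (Mean).** $\mathbb E\,G_i\ge1/(1-\gamma/m)-2\varepsilon/3$.

*Proof.* For a fixed index $j$ and state $s$, the terms $K\rho_j(s)\mathbf 1\{K\rho_j(s)<\bar\mu(s)\}$ over $K=2,4,\dots,2^L$ form a geometric series with sum at most $2\bar\mu(s)$. Since $\sum_s\bar\mu(s)\le m$, the scale chosen in Step 2 satisfies $\Lambda(K)\le2m^2/L$.

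Let $e_t=\Pr(\tau=t\text{ and }i\notin J(s_t))$. If $i\notin J(z)$, then $\rho_i(z)=0$ or $K\rho_i(z)<\bar\mu(z)$. Lemma 7 gives
$$\sum_{t=1}^He_t\le\sum_{z:\,i\notin J(z)}p_H(z)\le C\Lambda(K)\le\frac{\varepsilon(1-\gamma)}3 .$$

The only other way to fail is at a newly visited free state with $i\in J(s_t)$. The owner of that state is independent of the past and equals $i$ with probability at least $1/m$. Hence
$$\Pr(\tau>t)\ge\frac{\Pr(\tau>t-1)-e_t}{m}.$$
Starting from $\Pr(\tau>0)=1$, we get $\Pr(\tau>t)\ge m^{-t}-\varepsilon(1-\gamma)/3$ for all $t\le H$. Multiply by $\gamma^t$ and sum. The error terms contribute at most $\varepsilon/3$. The omitted tail $\sum_{t>H}(\gamma/m)^t$ is also at most $\varepsilon/3$. ∎

**Lemma 9 (Variance).** $\mathrm{Var}\,G_i\le\varepsilon^2/(9m)$.

*Proof.* For a run $X$, let $g(X)=\sum_{t\le H}\gamma^t\mathbf 1\{\tau>t\}$. This lies in $[0,1/(1-\gamma)]$, and $G_i(\xi)=\mathbb E[g(X)\mid\xi]$.

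Take independent pairs $(\xi,X)$ and $(\xi',Y)$, each consisting of draws and a run under those draws. Let $Z$ be the set of free states visited by $X$, so $|Z|\le H+1$. Let $\xi''$ agree with $\xi$ on $Z$ and with $\xi'$ elsewhere. Conditioned on $X$, the draws of $\xi$ outside $Z$ remain independent with their original distributions. Hence $(\xi'',X)$ has the same distribution as $(\xi,X)$.

Let $X'$ be the run under $\xi''$ that uses the same random numbers as $Y$ for its initial state and transitions. These numbers are independent of $(\xi'',X)$, so
$$\mathbb E[g(X)g(X')]=\mathbb E\,G_i^2,\qquad \mathbb E[g(X)g(Y)]=(\mathbb E\,G_i)^2 .$$
The runs $X'$ and $Y$ coincide unless $Y$ visits $Z$. The set $Z$ is independent of $Y$ and disjoint from $F$. By Lemma 7 and (3), $Y$ visits $Z$ with probability at most $(H+1)CK\eta$. Therefore
$$\mathrm{Var}\,G_i\le\frac{(H+1)C\,2^L\eta}{(1-\gamma)^2}=\frac{\varepsilon^2}{9m}.\qquad∎$$

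*Proof of Proposition 1.* Step 1 solves polynomially many linear systems of polynomial size, and it succeeds by Lemma 6.

Let $\Phi(\xi)=\sum_i(G_i(\xi)-\mathbb E\,G_i)^2$. By Lemma 9, $\mathbb E\,\Phi\le\varepsilon^2/9$. Expanding over state–action sequences writes each $G_i$ as a sum of polynomially many explicit terms, each depending on at most $H+1$ draws. Thus $\Phi$ is a sum of polynomially many terms, each depending on at most $2H+2$ draws. Its conditional expectations can therefore be computed exactly in polynomial time.

Step 5 fixes the draws one at a time, each to a value of positive probability that does not increase the conditional expectation of $\Phi$. The resulting $\xi$ has $|G_i(\xi)-\mathbb E\,G_i|\le\varepsilon/3$ for every $i$. By (4) and Lemma 8, every regret is at most $\theta(\gamma,m)+\varepsilon$. ∎

*Proof of Theorem 1(a).* Run SharePolicy on every nonempty group of at most $m$ MDPs. There are constantly many outputs. Return the best set of at most $k$ of them.

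Since $\mathrm{OPT}_\ell=0$ and $\ell<n$, the MDPs can be partitioned into $\ell$ nonempty classes that each have a common optimal policy. Let their sizes be $n_1,\dots,n_\ell$. Splitting the classes into groups of size at most $m$ gives
$$\sum_{j=1}^\ell\Big(1+\Big\lfloor\frac{n_j-1}m\Big\rfloor\Big)\le\ell+\Big\lfloor\frac{n-\ell}m\Big\rfloor\le k$$
groups, because $(n-\ell)/m<k-\ell+1$. Proposition 1 applies to each group, and $\theta$ is increasing in the group size. ∎

## C Proof of Theorem 2(a)

Let $r_i(s,a)\in[0,1]$ be the expected immediate reward in $M_i$, and define
$$u_i(\pi)=V^\star(M_i)-\sum_s\mu_i(s)\,r_i(s,\pi(s)).$$
All rewards after the first contribute between 0 and $\gamma/(1-\gamma)$ to the value, so
$$\mathrm{reg}(M_i,\pi)\le u_i(\pi)\le\mathrm{reg}(M_i,\pi)+\frac\gamma{1-\gamma}.\tag{5}$$

For each nonempty group $G\subseteq[n]$, we minimize $\max_{i\in G}u_i$ to within $\varepsilon$ as follows. At most $n^2/\varepsilon$ states have $\max_i\mu_i(s)>\varepsilon/n$. Enumerate the actions at these states. At the remaining $N$ states, allow distributions over actions, so that each $u_i$ is affine. Solve the linear program that minimizes $t$ subject to $u_i\le t$ for all $i\in G$.

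Apart from nonnegativity, this program has at most $N+n$ constraints. An optimal vertex therefore has at most $N+n$ positive action probabilities, so at most $n$ states are fractional. Rounding these states arbitrarily changes each $u_i$ by at most $n\cdot\varepsilon/n=\varepsilon$. Let $\pi_G$ be the rounded policy with the smallest $\max_{i\in G}u_i$ over the enumeration.

Return the best set of at most $k$ of the policies $\pi_G$. To bound its regret, take an optimal policy set and assign each MDP to its best member. If $G$ is the group assigned to $\pi^\star$, then (5) gives
$$\max_{i\in G}\mathrm{reg}(M_i,\pi_G)\le\max_{i\in G}u_i(\pi^\star)+\varepsilon\le\mathrm{OPT}_k+\frac\gamma{1-\gamma}+\varepsilon .\qquad∎$$

## D Proof of Corollaries 1–3

*Proof of Corollary 1.* For the lower bounds, add a new initial state to the instances of Appendix A. In $M_i$, every action at this state earns reward 1 and leads to the old initial distribution. This multiplies every regret by $\gamma$.

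For the upper bounds, let $s_0$ be the common initial state. For each group of MDPs, try every action $a_0$ at $s_0$ and keep the best result.

In the zero-regret case, let $M_i'$ be $M_i$ with every action at $s_0$ behaving like $a_0$, and with initial distribution $T_i(\cdot\mid s_0,a_0)$. Suppose $a_0$ is the action of the group's common optimal policy. Then $a_0\in A_i(s_0)$, so the optimal state values are unchanged. Hence $\mathrm{reg}(M_i,\pi)=\gamma\,\mathrm{reg}(M_i',\pi)$ whenever $\pi(s_0)=a_0$. Apply Proposition 1 to the MDPs $M_i'$, and set the output's action at $s_0$ to $a_0$.

In the general case, fix $\pi(s_0)=a_0$ and repeat Appendix C with weights $T_i(s\mid s_0,a_0)$ in place of $\mu_i(s)$ and with
$$u_i(\pi)=V^\star(M_i)-r_i(s_0,a_0)-\gamma\sum_sT_i(s\mid s_0,a_0)\,r_i(s,\pi(s)).$$
The ignored rewards now total at most $\gamma^2/(1-\gamma)$. ∎

*Proof of Corollary 2.* Let $\gamma_1=1-\varepsilon/4$. Take the instances of Theorem 1(b) with discount factor $\gamma_1$, accuracy parameter 1, $\ell=1$, and $k=n-1$, so that $m=2$. In the negative case, for any $n-1$ policies, some MDP has value at most $1/(1-\gamma_1/2)+1\le3$ under all of them. Let $N$ be the number of correct tags before the first wrong one. In that MDP, each of the policies satisfies
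$$1-\mathbb E\,\gamma_1^N\le3(1-\gamma_1).$$

Let $D=\lceil\log_2|A|\rceil$, which is a constant. Replace each non-sink state by its own binary decision tree, in which $D$ successive binary choices select an original action and every original action can be selected. Add a common initial state as in Corollary 1, and keep the reward $\mathbf 1\{s'\ne\bot\}$. Every new policy induces an original policy, and every original policy arises in this way. In the positive case, one policy still avoids $\bot$ in all MDPs, so $\mathrm{OPT}_1=0$.

A trajectory now collects $D(N+1)$ rewards. If $\gamma\ge\gamma_0:=\gamma_1^{1/D}$, the values $V$ in the MDP identified above satisfy
$$(1-\gamma)V=1-\mathbb E\,\gamma^{D(N+1)}\le1-\gamma_1\,\mathbb E\,\gamma_1^N\le4(1-\gamma_1)=\varepsilon .$$
Since $V^\star=1/(1-\gamma)$, the claim follows. ∎

*Proof of Corollary 3.* Suppose $\mathrm{OPT}_1=0$. By Lemma 1, each state $s$ has an action that is optimal in all $M_i$ with $\mu_i(s)>0$. Playing such actions gives regret at most $\gamma/(1-\gamma)$, by Lemma 1 with $\tau=1$. Theorem 1(b) matches this bound, because $\theta(\gamma,n)\to\gamma/(1-\gamma)$ as $n\to\infty$.

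On general instances, every policy has error at most $1/(1-\gamma)$. For the lower bound, we use Theorem 1.2 of Brandts, Wrochna, and Živný (2021), with their $k=s=r$ and $g=r-1$ for a fixed $r\ge2$. Variables range over $[r+1]$, each literal excludes one value of one variable, and each clause has $r$ literals. Their theorem states that it is NP-hard to distinguish two cases: some assignment satisfies at least $r-1$ literals in every clause, or every assignment falsifies some clause entirely.

Delete every clause that contains two different literals on the same variable, since such a clause is always satisfied. The states are the variables and two absorbing states $\top$ and $\bot$. The actions are $[r+1]$, and the reward is $\mathbf 1\{s'=\top\}$.

Each remaining clause defines an MDP that starts at the variable of a uniformly random literal of the clause. An action that satisfies the clause's literal on the current variable leads to $\top$. All other actions at variable states lead to $\bot$. Each of these MDPs has optimal value $1/(1-\gamma)$.

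Policies correspond to assignments. In the first case, $\mathrm{OPT}_1\le1/(r(1-\gamma))$. In the second case, $\mathrm{OPT}_1=1/(1-\gamma)$. Taking $r$ large completes the proof. ∎
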